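# How Inaccurate May an Algorithm Be and Still Bracket an Exact Solution?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Phase I problem

$$\text{Find } x_j\ge 0,\qquad \sum_1^n P_jx_j=0,\qquad \sum_1^n x_j=1,$$

with $P_j\in R^m$, is assumed to stay feasible when the right hand side $0$ is replaced by any vector of length at most a given $r>0$. Dantzig solved it exactly by a convex combination of approximate solutions to $m+1$ perturbed problems, each with error below $r/(m+1)$. We ask how large the errors may be if each perturbation is chosen after the earlier errors are seen. The approximate solver is a black box with worst-case Euclidean error $\rho r$. We show that $m+1$ calls suffice in every dimension if and only if $\rho\le 4/(3\sqrt3)=0.7698\ldots$. For each fixed larger $\rho<1$, the optimal number of calls is $m+\Theta(\sqrt m)$. We also find the order of the number of extra calls throughout the transition between these regimes. If perturbations and errors are both measured in an arbitrary norm, $m+1$ calls suffice for $\rho\le1/3$.

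---

Dantzig [1, 2] showed in 1991 that an algorithm which converges only in the limit can be made to deliver an exact solution. He directed it at the $m+1$ vertices of a regular simplex about the origin, stopped each run near its target, and took a weighted average of the results. He likened this to gunners bracketing a target. His gunner, however, selects all the targets before firing, and needs an accuracy that increases with the dimension. We determine what a gunner gains by watching where each shot lands.

Take $r$ as the unit of length and fix a *tolerance* $0<\rho<1$. A *shot* is one call of the approximate solver. The gunner names a *target* $u$ with $\|u\|\le1$. The solver returns $x\ge0$, $\sum x_j=1$, whose *hit* $v=\sum P_jx_j$ satisfies

$$\|v-u\|\le\rho. \tag{1}$$

Nothing else is assumed, so we regard $v$ as chosen by an adversary subject to (1). The hits $v^1,v^2,\ldots$ form a *bracket* if

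$$\sum\lambda_iv^i=0,\qquad \sum\lambda_i=1,\qquad \lambda_i\ge0 \tag{2}$$

is solvable. The same weights applied to the returned vectors $x$ then solve the Phase I problem exactly. Let $N(m,\rho)$ be the least number of shots with which the gunner can force a bracket. The adversary can keep the first $m$ hits linearly independent, so $N(m,\rho)\ge m+1$.

**Bracketing Theorem:** *Let $\rho_*=4/(3\sqrt3)$.*

*(a) $N(m,\rho)=m+1$ for all $m$ and all $0<\rho\le\rho_*$.*

*(b) The supremum $\tau_m$ of the tolerances with $N(m,\rho)=m+1$ satisfies*

$$\tau_m=\rho_*\Big(1+\frac{\pi^2+o(1)}{6m^2}\Big)\qquad\text{as } m\to\infty.$$

*(c) For all $m$ and all $\rho_*<\rho\le\bar\rho<1$,*

$$K_1E\le N(m,\rho)-m\le K_2E,\qquad E=1+\min\{\sqrt m,\ m\sqrt{\rho-\rho_*}\},$$

*where $K_1>0$ is an absolute constant and $K_2$ depends only on $\bar\rho$.*

*(d) If targets and errors are measured in any one norm on $R^m$, then $m+1$ shots suffice for $\rho\le1/3$.*

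For columns of unit length in the original scale, the $t$-th iterate of von Neumann's algorithm lies within $2/\sqrt t$ of a feasible target [1, inequality (10)]. Part (a) therefore gives an exact solution with

$$\text{iteration count}\le(m+1)\lceil 27/(4r^2)\rceil, \tag{3}$$

in place of $4(m+1)^3/r^2$. Choosing the targets and solving (2) take $O(m^3)$ real arithmetic operations and square roots.

**Comment:** No choice of $m+1$ targets made in advance tolerates $\rho>1/m$. Their convex hull must contain the ball of radius $\rho$ about the origin. Otherwise some unit $y$ has $y\cdot u^i<\rho$ for all $i$, and the hits $u^i-\rho y$ are not a bracket. But some barycentric coordinate $\lambda_i$ of the origin is at most $1/(m+1)$, and the boundary point $-\lambda_iu^i/(1-\lambda_i)$ then has length at most $1/m$.

Known methods improve on [1] in other ways. Classical iterative refinement lowers a fixed tolerance to order $1/m$ in $O(\log m)$ shots per target, giving $O(m\log m)$ shots in all. Likewise, the linear convergence of von Neumann's algorithm, proved by Epelman and Freund [3], leads to $O(mr^{-2}\log m)$ iterations. Dadush, Végh and Zambelli [4] convert approximate conic certificates into exact ones without an interior ball, at an accuracy that depends on the dimension and a condition number.

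The nearest analogue of our threshold concerns linear equations without sign constraints. Saad's flexible GMRES [5] hands each new orthogonal direction to an inexact solver. Güttel and Nyman [6] proved, by a scalar recursion, that $1/2$ is the sharp tolerance for that method to avoid stagnation. Our gunner also gains one dimension per shot and is analyzed by a scalar recursion. Here, however, the weights must be nonnegative, and the lower bounds cover every rule for choosing targets.

**The Cone of the Hits:** Suppose at least one shot has been fired and there is no bracket yet. Let $L$ be the linear span of the hits and $C$ the cone they generate, and put

$$C^*=\{y\in L:\ y\cdot v^i\ge0\text{ for all } i\}.$$

By (2), a new hit $v$ completes a bracket exactly when $-v\in C$. A hit that lies in $L$ and does not complete a bracket is called *wasted*. Thus $v\in L$ is wasted if $y\cdot v>0$ for some $y\in C^*$.

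A hit outside $L$ never completes a bracket. It can be written

$$v=-w+he,\qquad w\in L,\quad h>0,\quad e\perp L,\quad\|e\|=1. \tag{4}$$

The new dual cone is $\{y+\beta e: y\in C^*,\ \beta\ge y\cdot w/h\}$. It is generated by $e$ and the *lifts*

$$y+\kappa e,\qquad \kappa=y\cdot w/h,\qquad y\in C^*,\quad\|y\|=1. \tag{5}$$

Here $\kappa$ is the cotangent of the angle between the lift and $e$.

The strategies of both players involve the function

$$f_\rho(S)=\tfrac12\Big(1+\sqrt{1-\rho^2/S}\Big),\qquad \rho^2\le S\le1. \tag{6}$$

It increases with $S$ and decreases with $\rho$. If $\phi$ is acute and $\sin\phi=\rho/s$, then $f_\rho(s^2)=\cos^2(\phi/2)$. Since $\rho_*^2=16/27$, we have $f_{\rho_*}(2/3)=2/3$.

**The Gunner's Step:** Call a unit vector $c\in L$ an *$s$-center* if $y\cdot c\ge s\|y\|$ for all $y\in C^*$. Geometrically, $C$ contains the ball in $L$ of radius $s$ about $c$. The first shot is aimed at any unit vector. Its hit is nonzero, and $v^1/\|v^1\|$ is an $s$-center for every $s\le1$.

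Given an $s$-center $c$ with $\rho<s<1$, the gunner aims at $-c$. If the hit lies in $L$, then $-v\in C$ and he is finished. Otherwise he writes it as in (4), so that $\|w-c\|^2+h^2\le\rho^2$. He takes a unit vector $d\perp c$ with $w\in\operatorname{span}(c,d)$ and $d\cdot w\le0$. With

$$\sigma=\sqrt{1-s^2},\qquad k=2s^2-1,\qquad G(\kappa)=\sqrt{1+\kappa^2}-\kappa,$$

he computes

$$y_\pm=sc\pm\sigma d,\qquad \kappa_\pm=y_\pm\cdot w/h,\qquad t_\pm=G(\kappa_\pm).$$

The function $G$ is positive, decreasing and convex. Hence $t_-\le t_+$. Note also that $y_+\cdot y_-=k$. The new center is

$$c'=\frac{e+Y}{\|e+Y\|},\qquad 
Y=\begin{cases}t_+y_+ & \text{if } t_-\le kt_+,\\[4pt] \dfrac{t_++t_-}{2s}\,c+\dfrac{t_+-t_-}{2\sigma}\,d&\text{otherwise.}\end{cases} \tag{7}$$

Always $Y\in L$. Indeed $d\in L$ unless $w$ is parallel to $c$, in which case $t_+=t_-$ and $Y$ is a multiple of $c$. The step costs $O(m^2)$ operations if an orthonormal basis of $L$ is kept.

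**Fact 1.** *There is an absolute constant $0<\delta_0\le1/50$ such that, whenever $|s^2-2/3|\le\delta_0$ and $|\rho-\rho_*|\le\delta_0$, the vector $c'$ is a $\sqrt{f_\rho(s^2)}$-center of the new cone.*

**Proof:** In this range $\rho<s<1$ and $k>0$. Let $\sin\phi=\rho/s$ with $\phi$ acute, and put $g=\tan(\phi/2)=G(\cot\phi)<1$. Every unit $y$ with $y\cdot c\ge s$ satisfies

$$(y\cdot w)\sin\phi-h\cos\phi\ \ge\ \rho-(\|w-c\|\sin\phi+h\cos\phi)\ \ge\ 0.$$

Hence $\kappa_\pm\ge\cot\phi>0$ and $t_\pm\le g$. In both cases of (7), $y_\pm\cdot Y\ge t_\pm$.

Let $y\in C^*$ be a unit vector. Since $y\cdot c\ge s$ and $|y\cdot d|\le\sigma$, its projection on $\operatorname{span}(c,d)$ is $\alpha y_++\beta y_-$ with $\alpha+\beta\ge1\ge|\alpha-\beta|$. Thus $\alpha,\beta\ge0$, and its lift has $\kappa=\alpha\kappa_++\beta\kappa_->0$. By convexity and monotonicity,

$$y\cdot Y\ge\alpha t_++\beta t_-\ge(\alpha+\beta)\,G\Big(\frac{\kappa}{\alpha+\beta}\Big)\ge G(\kappa).$$

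It follows that $(y+\kappa e)\cdot(e+Y)\ge\sqrt{1+\kappa^2}=\|y+\kappa e\|$. Also $e\cdot(e+Y)=1$. By the triangle inequality, $y'\cdot(e+Y)\ge\|y'\|$ for every $y'$ in the new dual cone. Since $1/(1+g^2)=f_\rho(s^2)$, it remains to prove $\|Y\|\le g$.

This is immediate in the first case of (7). In the second case write $Y=Y_1c+Y_2d$ and put

$$\nu=\|Y\|^2,\qquad p=t_+t_-=s^2Y_1^2-\sigma^2Y_2^2,\qquad q=p/\nu.$$

Then $0<p<1$ and

$$Y_1^2=\sigma^2\nu+p,\qquad Y_2^2=s^2\nu-p,\qquad p-k\nu=\frac{(t_+-kt_-)(t_--kt_+)}{1-k^2}. \tag{8}$$

The last two identities give $k\le q\le s^2$. From $\kappa_\pm=(1/t_\pm-t_\pm)/2$ we obtain

$$\frac{w\cdot c}{h}=Y_1\frac{1-p}{2p},\qquad \frac{w\cdot d}{h}=-Y_2\frac{1+p}{2p}.$$

The line through $0$ and $v$ passes within $\rho$ of $c$, so $(w\cdot c)^2\ge(1-\rho^2)(h^2+\|w\|^2)$. That is,

$$Y_1^2(1-p)^2\ge(1-\rho^2)\big[4p^2+Y_1^2(1-p)^2+Y_2^2(1+p)^2\big].$$

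By (8) the expression in square brackets equals $\nu[\sigma^2(1-p)^2+s^2(1+p)^2]$. Dividing by $\nu$ and rearranging,

$$\Big(\frac{1+p}{1-p}\Big)^2\le\frac{q+\rho^2\sigma^2}{(1-\rho^2)s^2}. \tag{9}$$

We claim that, for small enough $\delta_0$,

$$\frac{q+\rho^2\sigma^2}{(1-\rho^2)s^2}<\Big(\frac{1+qg^2}{1-qg^2}\Big)^2\qquad\text{for all } k\le q\le s^2. \tag{10}$$

At $s^2=2/3$ and $\rho=\rho_*$ we have $g^2=1/2$ and $q=\frac13+z$ with $0\le z\le\frac13$. There (10) says that

$$22(2+q)^2-(81q+16)(2-q)^2=\tfrac13+21z+249z^2-81z^3$$

is positive, which is evident. By continuity and compactness, (10) persists for nearby $(s,\rho)$. Comparing (9) with (10) gives $p<qg^2$, that is, $\nu<g^2$. ∎

Part (a) follows. We may take $\rho=\rho_*$. Each step either completes a bracket, or raises $\dim L$ by one and produces a new $\sqrt{2/3}$-center. After $m$ hits without a bracket $L=R^m$, and the next hit must complete one.

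**Above the Threshold:** For $\rho>\rho_*$ the fixed point of (6) disappears, but the iterates pass slowly through the place where it was. Let $J(\rho)$ be the number of applications of $f_\rho$ needed to bring $S=1$ down to $\rho^2$ or less. For fixed $0<\delta\le\delta_0$, let $I(\rho)$ be the largest number of applications, starting from $2/3+\delta$, after which $S\ge2/3-\delta$. We use $I(\rho)$ only for $\rho\le\rho_*+\delta_0$.

**Fact 2.** *$J$ is finite and nonincreasing on $(\rho_*,1)$. If $\rho=\rho_*(1+\epsilon)$ and $\epsilon\downarrow0$, both $I(\rho)$ and $J(\rho)$ equal $(1+o(1))\,\pi/\sqrt{6\epsilon}$.*

**Proof:** With $f=f_\rho(S)$, equation (6) gives $\rho^2=4Sf(1-f)$. If $f\ge S$, then $\rho^2\le4f^2(1-f)\le16/27$, with equality throughout only if $S=f=2/3$. Thus for $\rho\ge\rho_*$ the step $S-f_\rho(S)$ is positive except at $(S,\rho)=(2/3,\rho_*)$. Compactness shows that $J$ is finite. The monotonicity of $f_\rho(S)$ in each variable shows that $J$ is nonincreasing.

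For fixed small $\zeta>0$, compactness also bounds the number of steps with $|S-2/3|\ge\zeta$ independently of $\epsilon$. For $S=2/3+z$, Taylor expansion gives

$$S-f_\rho(S)=\tfrac43\epsilon+\tfrac92z^2+O(|z|^3+\epsilon|z|+\epsilon^2).$$

When $|z|\le\zeta$ and $\epsilon\le\zeta$, the step is therefore $(1+O(\zeta))(\frac43\epsilon+\frac92z^2)$. The last factor itself changes by a ratio $1+O(\zeta)$ across one step. Hence either count equals

$$(1+O(\zeta))\int_{-\zeta}^{\zeta}\frac{dz}{\frac43\epsilon+\frac92z^2}+O_\zeta(1)=(1+O(\zeta))\frac{\pi}{\sqrt{6\epsilon}}+O_\zeta(1).$$

Let $\epsilon\to0$ and then $\zeta\to0$. ∎

The gunner can restore his center with a *double shot*. He aims at $u$ and hits $v$, then aims at $(u-v)/\rho$ and hits $v'$. The vector $v+\rho v'$ lies within $\rho^2$ of $u$, and he treats it as one hit. A bracket of such combined hits yields a bracket of the actual hits.

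Put $\rho_-=\rho_*-\delta_0$. Since $f_{\rho_-}(2/3)>2/3$, we can fix $0<\delta\le\delta_0$ with $f_{\rho_-}(2/3-\delta)\ge2/3+\delta$. Suppose $\rho_*<\rho\le\rho_*+\delta_0$, so that $\rho^2\le\rho_-$. Starting with $s^2=2/3+\delta$, the gunner takes $I(\rho)$ steps with single shots and then one with a double shot. By Fact 1 he again has a $\sqrt{2/3+\delta}$-center, and he repeats the cycle. At most $m$ steps follow the first hit, so

$$N(m,\rho)\le m+1+\Big\lfloor\frac{m}{I(\rho)+1}\Big\rfloor. \tag{11}$$

Farther from the threshold a different strategy is better. It combines a standard determinant argument with iterative refinement.

**Fact 3.** *With $\gamma=1-\rho$, we have $N(m,\rho)\le m+O\big(\sqrt m\,\gamma^{-1}\log(2/\gamma)\big)$.*

**Proof:** Let $j=\lceil\sqrt m\rceil\le m$ and $\theta=(\gamma^2/7)^j$. Let $A=\sum v^i(v^i)^T$, summed over the hits so far. While $A$ has an eigenvalue below $\theta^2$, aim at a corresponding unit eigenvector $u$. The hit has $u\cdot v\ge\gamma$. It multiplies the determinant of $M=A+\theta^2\,\mathrm{Id}$ by

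$$1+v^TM^{-1}v\ge\gamma^2/(2\theta^2).$$

Suppose $m+j$ such shots were fired. Hits have length at most 2, so $M$ would have trace at most $9m$, and

$$\theta^{-2j}(\gamma^2/2)^{2m}\le\det M\le9^m.$$

This says $\theta^{-j}\le(6/\gamma^2)^m$, contrary to the choice of $\theta$. So after fewer than $m+j$ shots every eigenvalue of $A$ is at least $\theta^2$.

Let $\bar v$ be the sum of these hits, so that $\|\bar v\|\le4m$. Start with $z=\bar v$. While $\|z\|\ge\theta$, aim at $-z/\|z\|$ and replace $z$ by $z+\|z\|v$. Each shot multiplies $\|z\|$ by at most $\rho$, so this takes at most $1+\gamma^{-1}\log(4m/\theta)$ shots.

The final $z$ is a combination $\sum\alpha_iv^i$ of the first-stage hits, with $\alpha_i=(v^i)^TA^{-1}z$ and $\sum\alpha_i^2=z^TA^{-1}z<1$. Thus $\bar v-z=\sum(1-\alpha_i)v^i$ has positive coefficients, while $z-\bar v$ is a nonnegative combination of the later hits. Adding the two and normalizing gives (2). ∎

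By Fact 2, the bound (11) is $m+1+O(m\sqrt{\rho-\rho_*})$. For $\rho>\rho_*+\delta_0$, the quantity $E$ has order $\sqrt m$. Hence (11) and Fact 3 prove the upper bound in (c).

**The Adversary's Wedge:** For the lower bounds, assume $\rho_*<\rho<1$. The adversary makes the first hit nonzero. Once he has wasted $W$ hits without allowing a bracket, he places further hits outside $L$ until $L=R^m$. So a strategy that wastes $W$ hits proves $N(m,\rho)\ge m+1+W$.

Write each target as $u=u_L+ae$, where $u_L\in L$, $a\ge0$, and $e\perp L$ is a unit vector. If $a=0$, then $e$ is arbitrary, and it is absent if $L=R^m$. Put $b=\|u_L\|$, so that $a^2+b^2\le1$.

An *$s$-wedge* is a pair of unit vectors $y^1,y^2\in C^*$ with $\|y^1+y^2\|\le2s$. In the absence of a bracket $C^*\ne\{0\}$, so a 1-wedge exists with $y^1=y^2$. For any target, one member $y$ of an $s$-wedge satisfies

$$p:=-y\cdot u\le sb. \tag{12}$$

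**Fact 4.** *If $\dim L\le m-J(\rho)-4$, the adversary can within $J(\rho)+4$ shots either waste a hit or obtain a $\sqrt{0.26}$-wedge, without allowing a bracket. Moreover, $N(m,\rho)>m+1$ whenever $m\ge J(\rho)+5$.*

**Proof:** He uses two rules, with $y$ as in (12).

*Rule A, for $s>\rho$ and $L\ne R^m$.* With $\phi$ acute and $\sin\phi=\rho/s$, he answers $v=u+\rho(y\sin\phi+e\cos\phi)$. In (4) we have $h=a+\rho\cos\phi>0$ and $y\cdot w=p-\rho\sin\phi$. Therefore

$$(y\cdot w)\sin\phi-h\cos\phi=p\sin\phi-a\cos\phi-\rho\le0.$$

The lift of $y$ thus makes an angle of at least $\phi$ with $e$. After normalization these two vectors form a $\sqrt{f_\rho(s^2)}$-wedge.

*Rule B, for $s<\rho$.* He answers $v=u+\rho y$. If $a=0$, the hit is wasted, because $y\cdot v=\rho-p>0$. Otherwise put $\xi=\sqrt{\rho^2-s^2}$. Since $sb+\xi a\le\rho$, the lift of $y$ has $\kappa=(p-\rho)/a\le-\xi$. With $e$ it gives an $s'$-wedge, where

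$$s'^2=\tfrac12\Big(1-\xi/\sqrt{1+\xi^2}\Big).$$

Starting from a 1-wedge, $J(\rho)$ uses of Rule A give a $\rho$-wedge. One more use, with $s$ slightly above $\rho$, gives a $\sqrt{0.51}$-wedge. Since $\rho^2>16/27$, three uses of Rule B lower the bound on $s^2$ to $0.37$, $0.29$ and $0.26$, unless a hit is wasted first.

For the last assertion, he starts this procedure after the first hit and then continues with Rule B. It preserves the bound $0.26$, and it wastes a hit at the latest when $L=R^m$. ∎

To obtain (b), put $\rho=\rho_*(1+\lambda/m^2)$ with $\lambda>0$ fixed. Both $I(\rho)$ and $J(\rho)$ are asymptotic to $\pi m/\sqrt{6\lambda}$. For large $m$, (11) gives $N=m+1$ if $\lambda<\pi^2/6$, and Fact 4 gives $N>m+1$ if $\lambda>\pi^2/6$. Since $N$ is nondecreasing in $\rho$, this proves (b).

**Accumulating Flat Directions:** Fact 4 alone does not yield many wasted hits, because the gunner can postpone waste by aiming far from $L$. We show that the adversary can use such shots to store directions in which $C$ is very thin, and spend them later.

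Let $y\in C^*$ be a unit vector. A subspace $T\subseteq L\cap y^\perp$ is *$\mu$-flat at $y$* if

$$|v^i\cdot t|\le\mu\|t\|\,(v^i\cdot y)\qquad\text{for all hits } v^i\text{ and all } t\in T. \tag{13}$$

A vector is called $\mu$-flat if its span is. For a unit $t\in L\cap y^\perp$ this means $\mu y\pm t\in C^*$. Normalizing these two vectors gives a $\mu/\sqrt{1+\mu^2}$-wedge.

Conversely, consider a wedge with $\|y^1+y^2\|=2s<2$. Here $s>0$, since the hits span $L$ and so $C^*$ contains no line. Normalizing $y^1+y^2$ and $y^1-y^2$ gives $y$ and a vector $t$ that is $s/\sqrt{1-s^2}$-flat at $y$.

Call a target *near* if $a\le2/3$, and *far* otherwise. Put $\eta=1/50$. A far target has $b+\eta<\sqrt5/3+\eta<\rho_*$.

**Fact 5.** *The adversary has the following moves, none of which allows a bracket. In (ii)–(iv), $T$ is $\mu$-flat at $y$.*

*(i) Given a near target and a $\sqrt{0.26}$-wedge, he can waste the hit.*

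*(ii) Given a near target, $T\ne\{0\}$ and $\mu\le1/8$, he can waste the hit and keep a subspace of dimension at least $\dim T-2$ that is $9\mu$-flat at a new $y$.*

*(iii) Given a far target, he can obtain a new $y$ at which $T$ is $\sqrt2\mu$-flat and some unit $t\perp T$ is 1-flat.*

*(iv) Given a far target and a unit $t\perp T$ that is $\mu'$-flat at $y$, he can keep $y$, $T$ and $\mu$, and replace $t$ by a unit $t'\perp T$ that is $\mu'/\sqrt{1+\eta^2}$-flat at $y$.*

**Proof:** (i) With $y$ as in (12), answer $v=u_L+\sqrt{\rho^2-a^2}\,y$. For $s^2=0.26$ we have $s^2b^2+a^2\le0.26+0.74\cdot\frac49<\frac{16}{27}$. Hence $y\cdot v\ge\sqrt{\rho^2-a^2}-sb>0$.

(ii) Choose a unit $t\in T$ with $u\cdot t\ge0$, and answer $v=u_L+t/3$. The squared error is at most $5/9<16/27$. Put

$$y'=(y+4t)/\sqrt{17},\qquad T'=T\cap t^\perp\cap u^\perp.$$

The earlier hits satisfy $v^i\cdot(y+4t)\ge\frac12v^i\cdot y$, so $0\le v^i\cdot y\le9\,v^i\cdot y'$. Also $v\cdot(y+4t)\ge-1+\frac43>0$, so $v$ is wasted. Finally $T'$ is orthogonal to $y'$ and to $v$, and is therefore $9\mu$-flat at $y'$.

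(iii) Answer $v=ae$, with error $b$. Put $y'=(e+y)/\sqrt2$ and $t=(e-y)/\sqrt2$. Every hit, including the new one, has $|v^i\cdot t|=v^i\cdot y'$. The earlier hits have $v^i\cdot y=\sqrt2\,v^i\cdot y'$, and $T$ is orthogonal to $v$, $y'$ and $t$.

(iv) Answer $v=a(e+\eta t)$, with error at most $b+\eta$. Put $t'=(t-\eta e)/\sqrt{1+\eta^2}$. The new hit is orthogonal to $y$, $T$ and $t'$. The earlier hits have $v^i\cdot t'=v^i\cdot t/\sqrt{1+\eta^2}$. ∎

We can now finish the proof of (c). Set

$$\ell=\lceil20000\sqrt m\rceil,\qquad \mu_0=(1+\eta^2)^{-\ell/2},\qquad D=J(\rho)+4+\ell,\qquad W=\Big\lfloor\frac{m-1}{3D}\Big\rfloor.$$

After the first hit the adversary puts $T=\{0\}$. He then plays the following round repeatedly until $W$ hits have been wasted. A round ends at once when a hit is wasted.

1. If $T=\{0\}$, he applies Fact 4 and takes $y$ and $t$ from the resulting wedge. If $T\ne\{0\}$, he answers one target, by move (ii) if it is near and by move (iii) if it is far. Unless the round has ended, he now has a 1-flat unit vector $t\perp T$.
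2. He answers far targets by move (iv). He answers a near target by move (ii) if $T\ne\{0\}$, and by move (i) otherwise. In the latter case $y$ and $t$ still supply a $\sqrt{0.26}$-wedge, since move (iv) only improves flatness.
3. After $\ell$ uses of move (iv), the vector $t$ is $\mu_0$-flat. He adjoins it to $T$, and the round is called *full*.

Each round has at most $D$ shots. We must check the hypotheses of move (ii) and of Fact 4.

*Flatness.* We claim that $T$ is $13^j\mu_0$-flat after $j$ rounds. A round ending in a wasted hit multiplies $\mu$ by at most $9\sqrt2<13$. A full round replaces $\mu$ by at most $\sqrt2\mu+\mu_0$, because $t\perp T$. The claim follows by induction. Each full round raises $\dim L$ by at least $\ell$, so there are at most $m/\ell$ of them. There are at most $W\le m/\ell$ other rounds. Thus whenever move (ii) is used,

$$\mu\le\sqrt2\cdot13^{2m/\ell}\mu_0\le\sqrt2\,\exp(-3\sqrt m)<1/8.$$

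*Dimension.* Suppose a round begins with $T=\{0\}$ after $i<W$ wasted hits. Each full round has added one dimension to $T$, and each wasted hit has removed at most two. So at most $3i$ rounds have been played, and

$$\dim L\le1+3iD\le m-3D.$$

Hence Fact 4 applies.

The adversary therefore wastes $W$ hits, and

$$N(m,\rho)\ge m+1+\Big\lfloor\frac{m-1}{3D}\Big\rfloor. \tag{14}$$

By Fact 2, $D=O\big(\sqrt m+(\rho-\rho_*)^{-1/2}\big)$ with an absolute constant. This gives the lower bound in (c).

**Other Norms:** For (d), let $B$ be the unit ball of any norm $|\cdot|$ on $R^m$, and take $\rho=1/3$. The gunner maintains $c\in B\cap L$ with

$$c+\tfrac13(B\cap L)\subseteq C. \tag{15}$$

After a first shot at a unit vector, $c=v^1/|v^1|$ will do. He aims at $-c$ and hits $v=-c+z$ with $|z|\le1/3$. If $z\in L$, then $-v\in C$ by (15), and there is a bracket.

Otherwise let $L'$ and $C'$ be the new span and cone. Adding $v$ to (15) shows that $z+\frac13(B\cap L)\subseteq C'$. Let $F$ be the linear function on $L'$ that vanishes on $L$ and has $F(z)=1$. Let $e$ maximize $F$ over $B\cap L'$, and put $c'=2z+e/3$. Then $|c'|\le1$.

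For any $q\in B\cap L'$, the symmetry of $B$ gives $\beta:=F(e+q)/3\ge0$. The vector $w=(e+q)/3-\beta z$ lies in $L$ and has $|w|\le(2+\beta)/3$. Consequently

$$c'+\frac q3=(2+\beta)\Big(z+\frac{w}{2+\beta}\Big)\in C'.$$

This restores (15) one dimension higher, so a bracket occurs by shot $m+1$. The proof of the Bracketing Theorem is complete. ∎

**A closing remark:** The lower bounds count calls to a solver about which only (1) is known. They do not say that (3) is optimal among algorithms that inspect the columns directly, and we do not know whether $1/3$ is the best constant in (d). For a black box solver with Euclidean errors, a gunner who observes each hit needs no more shots when he misses by three quarters of the radius than when he misses by a millionth of it.
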